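\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ek}{\mathbf{e}_k}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }

\begin{document}

\title{Exact rate of normal approximation for the least squares estimator
with observations sampled at arbitrary renewal times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the least squares estimator of a linear trend observed at renewal
times, with Brownian or fractional Brownian noise. For every law of the gaps, we
determine its Kolmogorov and total variation distances to the normal law up to
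absolute constants. It follows that the estimator is asymptotically normal if
and only if the truncated mean of the gaps is slowly varying. For Brownian noise
we also prove an expansion of every order without moment assumptions, and we
compute the leading term under jittered sampling and under renewal sampling with
finite variance.
\end{abstract}

{\bf 2010 AMS Classification Numbers:} 60F05; 60G22; 62E20; 62M09.

\section{Introduction}

In financial, medical and climate records, the instants of measurement are often
random. Two standard descriptions of such data are jittered sampling, which
perturbs a regular grid, and renewal sampling, which has independent gaps (see
\cite{Vi1}, \cite{Vi2}). For these schemes, several papers have studied the
regression model
\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad i=1,\dots,n,
\end{equation}
and the least squares estimator (LSE) $\hat a_N$ of $a$, where $N$ is the
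sampling frequency. Strong consistency under long memory noise is proved in
\cite{A1}, \cite{A2}. For a Brownian motion $W$ and $n\sim\alpha N$, Roa, Torres
and Tudor \cite[Theorem 1]{RTT} showed that
\begin{equation}\label{rtt}
N(\hat a_N-a)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,3/\alpha^3)
\end{equation}
when the times are jittered or the gaps are exponential. They also indicate an
error bound $C/N$, but the argument replaces a random conditional variance by
its mean and so does not prove the bound. The most general limit theorem that we
know is due to Bertin, Torres and Viitasaari \cite[Theorem 2.6]{BTV}. For $n=N$,
continuous noise, and negatively superadditive dependent gaps with a moment of
order greater than two, they obtain
$N(\hat a_N-a)\to3\int_0^1(W_1-W_s)\,ds$ almost surely. They give no rate for
the law of the estimator and no necessary condition. For other statistics under
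random sampling, see \cite{DY} for a second order expansion and \cite{OP} for
non-Gaussian limits caused by heavy-tailed gaps.

The aim of this article is to find exactly when the LSE is close to normal under
renewal sampling, and how close it is. Let $W$ be a fractional Brownian motion
with any Hurst index $H\in(0,1)$, and let the gaps be independent copies of
$X/N$, where $X$ is \emph{any} positive random variable. Define $b_n$ by
$b_n=n\E(X\wedge b_n)$ and let $Z$ be standard normal. Our main result, Theorem
\ref{main}, gives
\[
\inf_{\sigma>0}d\Big(\frac{\hat a_N-a}{\sigma},Z\Big)\asymp
\frac{n\Var(X\wedge b_n)}{b_n^2}
\]
for both the Kolmogorov and the total variation distance, with an explicit
$\sigma$ attaining this order. The constants depend on none of $n$, $N$, $H$ and
the law of $X$. The estimate holds for all $n\ge2$ in the Brownian case, and for
$n$ larger than an absolute constant in general. It yields a necessary and
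sufficient condition for asymptotic normality, which some laws with infinite mean
satisfy. Theorems \ref{allorders} and \ref{constants} then refine \eqref{rtt} to
expansions in total variation. Unlike \cite{BTV}, we do not treat general
dependent gaps or non-Gaussian noise.

We start, as in \cite{RTT}, by conditioning on the times, and we sum by parts as
in \cite{BTV}. The upper bounds use Lindeberg's replacement method and its
iterated form, which goes back to Bergstr\"om \cite{Be}. For the lower bound we
must show that the fluctuations of the numerator and of the denominator of the
conditional variance cannot cancel. We do so by H\'ajek's projection \cite{Haj}
and by rearranging the gaps. The idea of seeking matching bounds in terms of
truncated moments comes from the theory of sums of independent variables (see
\cite{H82}, \cite{HB}).

Section 2 presents the sampling schemes. Section 3 studies the conditional
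variance of the LSE, and Section 4 contains the main results. Examples are given
in Section 5, and the longer proofs are in the Appendix.

\section{Preliminaries}

Throughout, $W$ is a fractional Brownian motion on $[0,\infty)$, independent of
the times, with $\E(W_t-W_s)^2=|t-s|^p$ and $p=2H\in(0,2)$. Brownian motion is
the case $H=1/2$. The variable $Z$ is standard normal and independent of the
times, with density $\phi$ and distribution function $\Phi$. We put
$d_{TV}(F,F')=\sup_A|\PP(F\in A)-\PP(F'\in A)|$, where $A$ ranges over Borel
sets, and $d_K$ is the same supremum over half-lines. The letters $c,C$ denote
positive absolute constants, and $C_m$ depends only on $m$. Their values may
change from line to line.

\subsection{Random times}

We take $\tau_i=S_i/N$ with $S_0=0$, in one of two ways.
\begin{enumerate}
\item {\bf Jittered sampling (JS).} Here $S_i=i+U_i$ for $i\geq1$, where the
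$U_i$ are i.i.d.\ and centered, with values in $(-\frac12,\frac12)$ and variance
$c_1>0$.
\item {\bf Renewal sampling (RS).} Here $S_i=X_1+\dots+X_i$, where the $X_i$ are
independent copies of a random variable $X$ with values in $(0,\infty)$. Nothing
else is assumed about $X$.
\end{enumerate}
We work under RS unless JS is mentioned.

\subsection{The number of observations}

In non-asymptotic statements, $n\ge2$ and $N$ are arbitrary. In asymptotic
statements, $H$ and the sampling law are fixed, $N\to\infty$, and
$n=\lfloor\alpha N\rfloor$ with $0<\alpha\le1$. We also allow $\alpha=1$ with
$n=N-1$, which keeps jittered times inside $[0,1]$. We write
$\theta=\alpha N-n\in[0,1]$.

Let $\ell(t)=\E(X\wedge t)$. The function $\ell(t)/t=\E(1\wedge X/t)$ is
continuous and decreases from $1$ to $0$, strictly so wherever it is less than
$1$. Hence $b_n=n\ell(b_n)$ has a unique positive solution, and
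$b_n\uparrow\infty$. Put
\begin{equation}\label{delta}
\xi_i=\frac{X_i}{b_n},\qquad \bar\xi_i=\xi_i\wedge1,\qquad
\delta_n=n\Var(\bar\xi_1)=\frac{\E(X\wedge b_n)^2}{b_n\ell(b_n)}-\frac1n,
\end{equation}
and $\xi=(\xi_1,\dots,\xi_n)$. By the definition of $b_n$, the bound
$\bar\xi_i^2\le\bar\xi_i$ and Chebyshev's inequality,
\begin{equation}\label{basic}
\E\bar\xi_i=\frac1n,\qquad \delta_n\le1,\qquad \PP(\xi_i>1)\le\frac{4\delta_n}{n}.
\end{equation}

\section{Least squares estimator}

The LSE in \eqref{model} is
$\hat a_N=\sum_{i=1}^n\tau_iY_{\tau_i}/\sum_{i=1}^n\tau_i^2$. For a vector of gaps
$x\in(0,\infty)^n$, write $s_i=x_1+\dots+x_i$, $s_0=0$, and
\[
Q(x)=\Var\Big(\sum_{i=1}^ns_i(W_{s_i}-W_{s_{i-1}})\Big),\qquad
D(x)=\frac1n\sum_{i=1}^ns_i^2,\qquad V(x)=\frac{Q(x)}{D(x)^2}.
\]
We compare $x$ with the regular grid $x^0=(1/n,\dots,1/n)$ by setting
\begin{equation}\label{sigma}
L(x)=\log\frac{V(x)}{V(x^0)},\qquad
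\sigma_N^2=\frac{V(x^0)}{n^2}\Big(\frac N{b_n}\Big)^{2-2H}.
\end{equation}
Given the times, $\hat a_N-a$ is centered Gaussian with variance
$n^{-2}V(b_n\xi/N)$. Since $V$ is homogeneous of degree $p-2$,
\begin{equation}\label{mix}
T_N:=\frac{\hat a_N-a}{\sigma_N}\overset{\rm law}{=}e^{L(\xi)/2}Z.
\end{equation}
Thus any departure from normality comes from the fluctuations of $L(\xi)$. When
$H=1/2$ we have
\begin{equation}\label{QB}
Q(x)=\sum_is_i^2x_i=\frac{s_n^3}3+\sum_is_{i-1}x_i^2+\frac23\sum_ix_i^3,
\qquad \sigma_N^2=\frac{6N}{b_n(n+1)(2n+1)}.
\end{equation}

The three lemmas of this section are proved in the Appendix. The first gives
bounds on $Q$ that are uniform in $H$. We write
$\partial_k=\partial/\partial x_k$.

\begin{lemma}\label{LQ}
The function $Q$ is smooth on $(0,\infty)^n$, homogeneous of degree $2+p$, and
satisfies the following.
\begin{enumerate}
\item[(a)] $\frac14s_n^{2+p}\le Q(x)\le s_n^{2+p}$.
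\item[(b)] If $x_i\le\eta s_n$ for all $i\ne k$, then
$\big|\sqrt{(p+2)Q(x)}-s_n^{1+H}\big|\le x_k^{1+H}+\sqrt\eta\,s_n^{1+H}$.
\item[(c)] Let $s_n=1$, $q=p\wedge1$ and $r_j=s_j-s_{k-1}$. Then
$|\partial_kQ|\le4$ and
\[
|\partial_k^2Q|\le6+8q\,r_n^{q-1}+8q\sum_{j=k}^{n-1}x_{j+1}r_j^{q-1}.
\]
\item[(d)] $|V(x^0)-9/(p+2)|\le C/n$.
\end{enumerate}
\end{lemma}

The next lemma is the source of the lower bounds. It says that lengthening an
early gap reduces the variance, while postponing a long gap increases it. Let
$\ek$ be the $k$th coordinate vector and let $\rho(x)=1/n+\max_j|s_j-j/n|$.

\begin{lemma}\label{Lmove}
\begin{enumerate}
\item[(a)] There are absolute constants $\eps_0,c_0\in(0,1)$ with the following
property. If $\rho(x)\le\eps_0$, $k\le n/6$ and $x_k=1/n$, then $|L(x)|\le1$ and,
for all $y>-1/n$,
\[
D(x+y\ek)\ge\tfrac14,\qquad
\operatorname{sgn}(y)\big(L(x)-L(x+y\ek)\big)\ge c_0(|y|\wedge1).
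\]
\item[(b)] For each $t_0\in(0,1)$ there is $\eta\in(0,1/4)$, depending only on
$t_0$, with the following property. Suppose that $k\le\eta n$, $x_k\ge t_0s_n$ and
$x_i\le\eta s_n$ for $i\ne k$. If $x'$ is obtained from $x$ by exchanging the
coordinates $k$ and $n+1-k$, then $L(x')-L(x)\ge t_0^2$.
\item[(c)] If $H=1/2$, the increasing and decreasing rearrangements of $x$ satisfy
\[
L(x^\uparrow)-L(x^\downarrow)\ge\frac2{n^3}\Big(1-\frac{\min_ix_i}{\max_ix_i}\Big).
\]
\end{enumerate}
\end{lemma}

Finally, the denominator is rarely small.

\begin{lemma}\label{LD}
Let $1\le m\le n$ and $\gamma_m=1/(128m^3)$. Then
$\PP(D(\xi)<\gamma_m)\le(64m^2\delta_n)^m$. Moreover, $D(x)\ge\gamma_m$ whenever
fewer than $m$ coordinates of $x$ differ from $1/n$.
\end{lemma}

\section{Limit distribution of the LSE}

By \eqref{mix}, $\PP(T_N\in A)=\E f_A(L(\xi))$, where
$f_A(l)=\PP(e^{l/2}Z\in A)$. We need two elementary facts on Gaussian scale
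mixtures. For related comparisons between a mixture and its parent law, see
\cite{H79}.

\begin{lemma}\label{Lmix}
We have $\sup_{A,l}|f_A^{(m)}(l)|\le C_m$ for all $m\ge0$. If $F$ is a real random
variable independent of $Z$, then $d_K(e^{F/2}Z,Z)\ge c\,\E(1\wedge F^2)$.
\end{lemma}

\pf{Proof} The $m$th derivative in $l$ of $e^{-l/2}\phi(e^{-l/2}z)$ has the form
$e^{-l/2}(\pi_m\phi)(e^{-l/2}z)$ for a polynomial $\pi_m$. Its $L^1$ norm does not
depend on $l$, which proves the first claim. For the second, fix $0<z_1<1<z_2$
with $z_1\phi(z_1)=z_2\phi(z_2)$, and let $f=f_{(z_1,z_2]}$. Then
\[
f'(l)=\tfrac12z_1e^{-l/2}\phi(z_1e^{-l/2})
\Big[1-\exp\big(\tfrac12(1-e^{-l})(z_2^2-z_1^2)\big)\Big].
\]
So $f'(l)$ has the sign of $-l$, and $f''(0)<0$. Hence
$f(0)-f(l)\ge c(1\wedge l^2)$ for all $l$. On the other hand,
$f(0)-\E f(F)\le2d_K(e^{F/2}Z,Z)$. \qed

\medskip
The following two propositions are proved in the Appendix.

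\begin{prop}\label{upper}
For all $n\ge2$, $d_{TV}(T_N,Z)\le C\delta_n$.
\end{prop}

\begin{prop}\label{lower}
There is an absolute constant $n_0$ such that, if $n\ge n_0$ or $H=1/2$,
\[
\E\big[1\wedge(L(\xi)-l)^2\big]\ge c\,\delta_n\qquad\text{for all }l\in\mathbb R.
\]
\end{prop}

Together they give the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C,n_0$ such that, for every law of $X$ on
$(0,\infty)$, every $H\in(0,1)$, and all $n\ge n_0$, $N\geq 1$ and $\sigma>0$,
\[
c\,\Delta\le d_K\Big(\frac{\hat a_N-a}\sigma,Z\Big)\le
d_{TV}\Big(\frac{\hat a_N-a}\sigma,Z\Big)\le C\Delta,\qquad
\Delta=\delta_n+\Big(1\wedge\Big|\log\frac\sigma{\sigma_N}\Big|\Big).
\]
The upper bound holds for all $n\ge2$. When $H=1/2$, so does the lower bound.
\end{theorem}

\pf{Proof} Let $l=2\log(\sigma/\sigma_N)$. The distances in question are those
between $T_N$ and $e^{l/2}Z$. By Lemma \ref{Lmix},
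\[
c(1\wedge|l|)\le|\Phi(1)-\Phi(e^{-l/2})|\le d_K(Z,e^{l/2}Z)
\le d_{TV}(Z,e^{l/2}Z)\le C(1\wedge|l|).
\]
Proposition \ref{upper} and the triangle inequality give the upper bound, and
also $d_K(T_N,e^{l/2}Z)\ge c(1\wedge|l|)-C\delta_n$. Lemma \ref{Lmix} with
$F=L(\xi)-l$ and Proposition \ref{lower} give $d_K(T_N,e^{l/2}Z)\ge c\delta_n$. A
suitable convex combination of these two inequalities is the lower bound. \qed

\medskip
We can now identify all renewal schemes with a central limit theorem.

\begin{corollary}\label{iff}
There exist numbers $\sigma_N'>0$ such that $(\hat a_N-a)/\sigma_N'\to Z$ in law
if and only if $\ell(t)=\E(X\wedge t)$ is slowly varying at infinity. In that
case,
\[
N\,\ell(b_n)^{1-H}(\hat a_N-a)\longrightarrow
\mathcal N\Big(0,\frac9{(2H+2)\,\alpha^{4-2H}}\Big)\quad\text{in total variation.}
\]
\end{corollary}

\pf{Proof} For $0<\eps<1$,
\[
\E(X\wedge b)^2=2\int_0^bt\,\PP(X>t)\,dt\le2b\big[\eps\ell(b)+\ell(b)-\ell(\eps b)\big].
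\]
If $\ell$ is slowly varying, \eqref{delta} therefore gives $\delta_n\to0$. The
stated limit follows from Theorem \ref{main}, \eqref{sigma}, Lemma \ref{LQ}(d)
and $b_n=n\ell(b_n)$.

Conversely, convergence in law to $Z$ implies convergence for $d_K$. Since $n$
takes every large integer value, Theorem \ref{main} gives $\delta_n\to0$. For
$b_n\le t<b_{n+1}$ we have, by \eqref{basic},
\[
\frac{t\,\PP(X>t)}{\ell(t)}\le(n+1)\PP(X>b_n)\le6\delta_n.
\]
Hence $0\le\ell(\lambda t)-\ell(t)\le(\lambda-1)t\,\PP(X>t)=o(\ell(t))$ for each
$\lambda>1$. \qed

\begin{remark}
Slow variation of $\ell$ is the classical criterion for relative stability of the
sums $S_n$ (see \cite[Section 8.8]{BGT}). It holds whenever $\E X<\infty$.
\end{remark}

With the normalization used in \cite{RTT} and \cite{BTV}, the exact rate is as
follows.

\begin{corollary}\label{mean}
Suppose that $\E X=1$ and that $X$ is not constant. Let
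$T_N^*=\frac13\sqrt{2H+2}\,\alpha^{2-H}N(\hat a_N-a)$. Then, as $N\to\infty$,
\[
d_K(T_N^*,Z)\asymp d_{TV}(T_N^*,Z)\asymp\frac{\E[X(X\wedge N)]}N,
\]
with constants depending on $H$, $\alpha$ and the law of $X$. In particular, these
distances are $O(1/N)$ if and only if $\E X^2<\infty$, and they are never $o(1/N)$.
\end{corollary}

\pf{Proof} We have $b_n/n=1-\E(X-b_n)_+\to1$. Since $1<\E X^2\le\infty$,
\eqref{delta} gives $\delta_n\asymp\E(X\wedge b_n)^2/b_n$ and $1/n=O(\delta_n)$.
Write $T_N^*=(\hat a_N-a)/\sigma$. By Lemma \ref{LQ}(d),
$\log(\sigma/\sigma_N)=(1-H)\log(b_n/n)+O(1/n)$. Therefore
\[
\Delta\asymp\frac{\E(X\wedge b_n)^2}{b_n}+\E(X-b_n)_+=\frac{\E[X(X\wedge b_n)]}{b_n},
\]
and it remains to note that $b_n\asymp N$. \qed

\medskip
We end this section with expansions for Brownian noise. For
$J\subset\{1,\dots,n\}$, let $\xi^J$ have coordinates $\xi_j$ for $j\in J$ and
$1/n$ elsewhere. Define
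\[
\Lambda_r(A)=\sum_{|I|=r}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\,\E f_A(L(\xi^J)),
\]
where $I$ ranges over subsets of $\{1,\dots,n\}$. Thus $\Lambda_0$ is the standard
normal law, and $\Lambda_r$ involves only grids with at most $r$ random gaps. The
next two theorems are proved in the Appendix.

\begin{theorem}\label{allorders}
Let $H=1/2$. For every law of $X$ on $(0,\infty)$ and all $m\ge1$, $n\ge2$,
\[
\sup_A\Big|\PP(T_N\in A)-\sum_{r=0}^{m-1}\Lambda_r(A)\Big|\le C_m\delta_n^m.
\]
\end{theorem}

Let $h_2(z)=z^2-1$ and $h_4(z)=z^4-6z^2+3$.

\begin{theorem}\label{constants}
Let $H=1/2$ and $T_N^*=\sqrt{\alpha^3/3}\,N(\hat a_N-a)$. Then
\begin{equation}\label{edge}
\sup_A\Big|\PP(T_N^*\in A)-\int_A\Big(1+\frac{\Pi(z)}n\Big)\phi(z)\,dz\Big|
=o\Big(\frac1n\Big)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] Under RS with $\E X=1$ and $\Var X=v<\infty$, where
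$\Pi=\big(\frac{39}{20}v+\frac32\theta-\frac34\big)h_2+\frac{21}{40}v\,h_4$.
\item[(b)] Under JS, where $\Pi=\frac32\big(c_1+\theta-\frac12\big)h_2$.
\end{enumerate}
Under JS the remainder in \eqref{edge} is $O(n^{-2})$. Moreover, for $d=d_K$ and
$d=d_{TV}$ we then have $\inf_{\sigma>0}d((\hat a_N-a)/\sigma,Z)\asymp n^{-2}$,
and this order is attained by
$\sigma^2=6N(1+3c_1/n)/\big(n(n+1)(2n+1)\big)$.
\end{theorem}

\section{Examples}

The values below are computed from the preceding formulas; no simulation is used.

\subsection*{Exponential gaps and uniform jitter}
For exponential gaps we have $v=1$. When $\alpha N$ is an integer, Theorem
\ref{constants} gives
\[
\PP(T_N^*\le z)=\Phi(z)-\frac3{40n}(7z^3-5z)\phi(z)+o(1/n)
\]
uniformly in $z$. The limits of $n\,d_K(T_N^*,Z)$ and $n\,d_{TV}(T_N^*,Z)$ are
about $0.19$ and $0.47$. For uniform jitter and $n=N-1$ we have $c_1=1/12$ and
$\theta=1$, so that $n\,d_{TV}(T_N^*,Z)\to\frac74\phi(1)\approx0.42$.

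\subsection*{Pareto gaps}
Let $\PP(X>t)=t^{-\beta}$ for $t\ge1$. Theorem \ref{main} and \eqref{delta} give
Table \ref{pareto}. For $\beta=1$ the mean is infinite, and yet
$N(\log N)^{1-H}(\hat a_N-a)$ is asymptotically normal. For $\beta<1$ no
deterministic normalization has a standard normal limit.

\begin{table}[h!]
\centering
\begin{tabular}{ccccc}
\hline\hline
$0<\beta<1$ & $\beta=1$ & $1<\beta<2$ & $\beta=2$ & $\beta>2$\\ \hline
$1$ & $1/\log N$ & $N^{1-\beta}$ & $(\log N)/N$ & $1/N$\\
\hline\hline
\end{tabular}
\caption{Exact order of $\inf_\sigma d((\hat a_N-a)/\sigma,Z)$ for $d=d_K$ or
$d_{TV}$ and every $H$}\label{pareto}
\end{table}

\subsection{Conclusions}
\begin{itemize}
\item Under renewal sampling, the single number $\delta_n$ determines the accuracy
of the normal approximation, whatever the memory of the noise.
\item The order $1/N$ indicated in \cite{RTT} is correct and exact for the two
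schemes considered there.
\item For Brownian noise, correcting the variance improves this order to $1/N^2$
under jittered sampling. No such correction exists for non-constant renewal gaps.
\end{itemize}

\section{Appendix}

\subsection{Proofs of the lemmas}

\pf{Proof of Lemma \ref{LQ}} Summation by parts shows that $Q(x)$ is the variance
of $B=\sum_ix_i(W_{s_n}-W_{s_{i-1}})$. Expanding it, we get
\begin{equation}\label{QP}
Q=s_nP_n-\sum_{j=1}^{n-1}x_{j+1}P_j,\qquad
P_j=\sum_{i\le j}x_i(s_j-s_{i-1})^p,\quad P_0=0.
\end{equation}
This gives smoothness and homogeneity. Comparing a monotone Riemann sum with its
integral, we also get
\begin{equation}\label{riem}
0\le P_j-\frac{s_j^{p+1}}{p+1}\le s_n^p\max_ix_i .
\end{equation}
By homogeneity we may assume that $s_n=1$.

(a) The upper bound is Minkowski's inequality. The function
$\Cov(W_1-W_s,W_1)=\frac12(1+(1-s)^p-s^p)$ decreases on $[0,1]$ and has integral
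$1/2$. Hence $\sqrt Q\ge\Cov(B,W_1)\ge1/2$.

(b) Write $B=\int_0^1(W_1-W_s)\,ds+\sum_i\zeta_i$, where
$\zeta_i=\int_{s_{i-1}}^{s_i}(W_s-W_{s_{i-1}})\,ds$. The first integral has
variance $1/(p+2)$, and $\Var\zeta_i=x_i^{2+p}/(p+2)$. If $H\le1/2$, increments
over non-overlapping intervals have non-positive covariance, so
\[
(p+2)\Var\sum_{i\ne k}\zeta_i\le\sum_{i\ne k}x_i^2\le\eta.
\]
If $H>1/2$, Minkowski's inequality bounds the left side by
$(\sum_{i\ne k}x_i^{3/2})^2\le\eta$. The triangle inequality in $L^2$ gives (b).

(c) For $k\le j$,
\begin{align}
\partial_kP_j&=r_j^p+p\sum_{i\le k}x_i(s_j-s_{i-1})^{p-1},\label{dP}\\
\partial_k^2P_j&=2pr_j^{p-1}+p(p-1)\sum_{i\le k}x_i(s_j-s_{i-1})^{p-2}.\label{ddP}
\end{align}
The last term in \eqref{dP} is at most $2$ if $p\ge1$, and at most
$p\int_0^{s_k}(s_j-s)^{p-1}ds\le1$ if $p<1$. Thus $0\le\partial_kP_j\le3$, while
$0\le P_j\le1$. In the sum in \eqref{ddP}, the term $i=k$ is at most $r_j^{p-1}$,
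and the terms $i<k$ add up to at most $\int_{r_j}^{s_j}t^{p-2}dt$. Therefore
\[
|\partial_k^2P_j|\le3pr_j^{p-1}+p|s_j^{p-1}-r_j^{p-1}|\le4pr_j^{q-1}\le8qr_j^{q-1}.
\]
It remains to insert these bounds in
\begin{align}
\partial_kQ&=P_n+s_n\partial_kP_n-P_{k-1}-\sum_{j=k}^{n-1}x_{j+1}\partial_kP_j,\label{dQ}\\
\partial_k^2Q&=2\partial_kP_n+s_n\partial_k^2P_n-\sum_{j=k}^{n-1}x_{j+1}\partial_k^2P_j.\nonumber
\end{align}

(d) By \eqref{QP} and \eqref{riem}, $Q(x^0)=1/(p+2)+O(1/n)$ uniformly in $p$. Also
$D(x^0)=1/3+O(1/n)$. \qed

\pf{Proof of Lemma \ref{Lmove}} (a) Here $o(1)$ denotes a quantity that tends to
$0$ with $\rho$, uniformly in all other variables, including $H$, $y$ and
$k\le n/6$.

First consider any vector $z$ with $\rho=\rho(z)$ small. Its coordinates are at
most $2\rho$. Lemma \ref{LQ}(b) and \eqref{riem} give $Q=1/(p+2)+o(1)$ and
$P_n=1/(p+1)+o(1)$. Moreover,
\[
D=\tfrac13+o(1),\qquad \partial_kD=\frac2n\sum_{i\ge k}s_i\ge\tfrac{35}{36}-o(1).
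\]
In particular, $L(z)=o(1)$. For $j=n$, the last term in \eqref{dP} is a Riemann sum
of $pt^{p-1}$ over a subinterval of $[1/2,2]$, where this function is Lipschitz
uniformly in $p$. It equals $s_n^p-(s_n-s_k)^p+o(1)$, so $\partial_kP_n=1+o(1)$.
Dropping the non-positive terms in \eqref{dQ}, we obtain
\[
\partial_kL(z)=\frac{\partial_kQ}Q-\frac{2\partial_kD}D
\le\frac{(p+2)^2}{p+1}-\frac{35}6+o(1)\le-\frac12+o(1),
\]
because $(p+2)^2/(p+1)\le16/3$. Fix an absolute $\eta\in(0,1)$ such that
$\rho(z)\le2\eta$ implies $\partial_kL(z)\le-1/4$, $D(z)\ge1/4$ and $|L(z)|\le1$.
If $\rho(x)\le\eta$, integration in the $k$th coordinate proves the claim for
$|y|\le\eta$.

Now let $y>\eta$, $\rho=\rho(x)$ and $w=y+y^2$. By convexity in $H\in[0,1]$,
$(1+y)^{1+H}+y^{1+H}\le1+2w$. The vector $x+y\ek$ has sum at most $1+y+\rho$, its
$k$th coordinate is at most $y+\rho$, and the others are at most $2\rho$. Lemma
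\ref{LQ}(b) thus gives
\[
\sqrt{(p+2)Q(x+y\ek)}\le(1+o(1))(1+2w).
\]
On the other hand,
\begin{equation}\label{Dy}
D(x+y\ek)=D(x)+y\,\partial_kD(x)+\frac{n-k+1}ny^2.
\end{equation}
This is at least $1/4$, and at least $\frac13(1-o(1))(1+\frac52w)$. Since
$w\ge\eta$, Lemma \ref{LQ}(d) yields
\[
L(x+y\ek)\le2\log\frac{1+2\eta}{1+\frac52\eta}+o(1).
\]
The logarithm is a negative absolute constant and $L(x)=o(1)$. The claim follows
for $\eps_0$ and $c_0$ small enough.

(b) We may take $s_n=1$, since $L(x')-L(x)$ is scale invariant. Let $t=x_k$ and
$\eta<t_0\wedge\frac14$. For $k\le j\le n-k$, the partial sums of $x'$ satisfy
$s_j'\le s_j-(t-\eta)\le(1-t+\eta)s_j$. There are at most $2\eta n$ other indices,
and $D(x)\ge t_0^2/2$. Hence $D(x')/D(x)\le(1-t+\eta)^2+4\eta/t_0^2$. By Lemma
\ref{LQ}(a) and (b),
\[
e^{(L(x)-L(x'))/2}\le\Psi(t,\eta):=
\frac{1+t+\sqrt\eta}{\max(1-t-\sqrt\eta,\frac12)}
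\Big((1-t+\eta)^2+\frac{4\eta}{t_0^2}\Big).
\]
The function $\Psi$ is continuous on $[t_0,1]\times[0,1]$, and
$\Psi(t,0)\le1-t^2\le1-t_0^2$. For small $\eta$ we therefore have
$\Psi(t,\eta)\le1-t_0^2/2\le e^{-t_0^2/2}$ for all $t\in[t_0,1]$.

(c) In \eqref{QB}, only the term $\sum_{j<i}x_jx_i^2$ depends on the order. Each
pair contributes more when its larger element comes second, so
$Q(x^\uparrow)\ge Q(x^\downarrow)$. Let $x_-=\min_ix_i$ and $x_+=\max_ix_i$. Each
partial sum of $x^\downarrow$ is at least that of $x^\uparrow$. Keeping only the
first one gives
\[
n\big(D(x^\downarrow)-D(x^\uparrow)\big)\ge x_+^2-x_-^2\ge x_+(x_+-x_-).
\]
Also $nD(x^\downarrow)\le n^3x_+^2$. We conclude with
$L(x^\uparrow)-L(x^\downarrow)\ge2(1-D(x^\uparrow)/D(x^\downarrow))$. \qed

\pf{Proof of Lemma \ref{LD}} Let $r=\max(1,\lfloor n/(2m)\rfloor)$. Then
$r\ge n/(4m)$, $mr\le n$ and $n-mr+1\ge n/(2m)$. Split the first $mr$ indices into
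$m$ blocks of size $r$. The sum of the $\bar\xi_i$ over a block has mean at least
$1/(4m)$ and variance at most $\delta_n$. It is therefore less than $1/(8m)$ with
probability at most $64m^2\delta_n$. If some block has sum at least $1/(8m)$, then
$D(\xi)\ge(2m)^{-1}(8m)^{-2}=\gamma_m$. Independence of the blocks gives the first
claim. For the second, $s_i\ge(i-m+1)_+/n$, so
$D(x)\ge(n-m+1)^3/(3n^3)\ge1/(3m^3)$. \qed

\subsection{Proofs of the propositions}

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on
$[1,\infty)$. For $f=f_A$ or $f=\arctan$, put
\begin{equation}\label{G}
G(x)=\chi\big(D(x)/\gamma_m\big)\,f(L(x)).
\end{equation}
On the support of $G$ we have $s_n^2\ge D\ge\gamma_m/2$. The function $D$ is
quadratic, with $0\le\partial_kD\le2\sqrt D$ and $0\le\partial_j\partial_kD\le2$.
So on this support every partial derivative of positive order of $\log D$ and of
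$\chi(D/\gamma_m)$ is bounded in terms of $m$ and its order only. For $m=2$, Lemma
\ref{LQ}(a), (c) and homogeneity then give, for all $x$,
\begin{equation}\label{dG}
|G|+|\partial_kG|\le C,\qquad
|\partial_k^2G|\le C\Big(1+qr_n^{q-1}+q\sum_{j=k}^{n-1}x_{j+1}r_j^{q-1}\Big).
\end{equation}

\pf{Proof of Proposition \ref{upper}} Take $f=f_A$ and $m=2$ in \eqref{G}. By
Lemma \ref{LD}, $G(x^0)=\PP(Z\in A)$ and
$|\PP(T_N\in A)-\E G(\xi)|\le C\delta_n^2$. With
$\psi_k(t)=G(\xi_1,\dots,\xi_{k-1},t,1/n,\dots,1/n)$, we have
\[
\E G(\xi)-G(x^0)=\sum_{k=1}^n\E[\psi_k(\xi_k)-\psi_k(1/n)].
\]
By \eqref{basic}, replacing each $\psi_k(\xi_k)$ by $\psi_k(\bar\xi_k)$ changes the
sum by at most $4\delta_n$.

At the point defining $\psi_k(t)$ we have $r_j=t+(j-k)/n\ge(1\wedge nt)(j-k+1)/n$.
Since $\frac qn\sum_{i=1}^n(i/n)^{q-1}\le1$, \eqref{dG} yields
\[
|\psi_k''(t)|\le\frac{Cw_k}{1\wedge nt},\qquad
w_k=1+q\Big(\frac{n-k+1}n\Big)^{q-1},\qquad\sum_kw_k\le2n.
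\]
If $y>0$ and $t$ lies between $y$ and $1/n$, then
$|y-t|/(1\wedge nt)\le|y-1/n|$. Indeed, this is clear for $y\ge1/n$, and for
$y\le t\le1/n$ the left side is $(1-y/t)/n\le1/n-y$. Taylor's formula with
integral remainder now gives
\[
|\psi_k(y)-\psi_k(1/n)-\psi_k'(1/n)(y-1/n)|\le Cw_k(y-1/n)^2.
\]
Put $y=\bar\xi_k$. This variable is independent of $\psi_k$ and has mean $1/n$, so
the linear term has expectation zero. The expected remainders add up to at most
$C\sum_kw_k\delta_n/n\le C\delta_n$, uniformly in $A$. \qed

\pf{Proof of Proposition \ref{lower}} We may assume that $\delta_n>0$. We consider
three cases. The absolute constant $\delta_*\in(0,1)$ is chosen in the first, and
$n_0$ is then chosen large enough for the first two.

\pf{Case 1, $\delta_n\le\delta_*$ and $n\ge n_0$} Take $f=\arctan$ and $m=2$ in
\eqref{G}. For $k\le n/6$, let $\xi^{(k)}$ be $\xi$ with its $k$th coordinate
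replaced by $1/n$, and put
\[
\Gamma_k=\big(G(\xi^{(k)})-G(\xi)\big)(\bar\xi_k-1/n),\qquad
\mathcal E_k=\{\rho(\xi^{(k)})\le\eps_0\}.
\]
We always have $\Gamma_k\ge-C(\bar\xi_k-1/n)^2$. This follows from \eqref{dG} and
the fact that $\bar\xi_k-1/n\ge1/2$ when $\xi_k>1$. On $\mathcal E_k$ we apply
Lemma \ref{Lmove}(a) with $x=\xi^{(k)}$ and $y=\xi_k-1/n$. The cutoff equals $1$ at
both points, and $\arctan$ is increasing with derivative at least $1/5$ on
$[-2,2]$. Hence $\Gamma_k\ge\frac{c_0}5(\bar\xi_k-1/n)^2$ on $\mathcal E_k$.

If $n\ge2/\eps_0$, then \eqref{basic} and Kolmogorov's maximal inequality give
$\PP(\mathcal E_k^c)\le4\delta_n+4\delta_n/\eps_0^2$. Since $\xi^{(k)}$ is
independent of $\bar\xi_k$, for $\delta_*$ small enough we obtain
\[
-\Cov(G(\xi),\bar\xi_k)=\E\Gamma_k\ge
\Big(\frac{c_0}5\PP(\mathcal E_k)-C\,\PP(\mathcal E_k^c)\Big)\frac{\delta_n}n
\ge\frac{c_0\delta_n}{10n}.
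\]
The variables $\bar\xi_k-1/n$ are orthogonal with variance $\delta_n/n$. For
$n\ge6$, Bessel's inequality gives
\[
\Var G(\xi)\ge\lfloor n/6\rfloor\frac{c_0^2\delta_n}{100n}\ge c\delta_n.
\]
On the other hand, by Lemma \ref{LD},
\[
\Var G(\xi)\le\E(G(\xi)-\arctan l)^2\le\pi^2\,\E[1\wedge(L(\xi)-l)^2]+C\delta_n^2.
\]
The claim follows after decreasing $\delta_*$ if necessary.

\pf{Case 2, $\delta_n>\delta_*$ and $n\ge n_0$} Let $\beta=\delta_*/2$. Since
$\delta_n\le n\E\bar\xi_1^2\le\beta+n\PP(\xi_1>\beta)$, we have
$\PP(\xi_1>\beta)\ge\beta/n$. Take $\eta$ from Lemma \ref{Lmove}(b) with
$t_0=\beta/(\beta+2)$, and consider the disjoint, equally likely events
\[
\mathcal F_k=\Big\{\xi_k>\beta,\ \ \max_{i\ne k}\xi_i\le\eta\beta,\ \
\sum_{i\ne k}\xi_i\le2\Big\},\qquad k=1,\dots,n.
\]
We have $\PP(\xi_1>\eta\beta)\le1/(n\eta\beta)$ and
$\E[\xi_1\mid\xi_1\le\eta\beta]\le\E\bar\xi_1=1/n$. By Markov's inequality, the
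third condition in $\mathcal F_k$ has probability at least $1/2$ given the first
two. So, for $n\ge2/(\eta\beta)$,
\[
\PP(\mathcal F_k)\ge\frac\beta{2n}\Big(1-\frac1{n\eta\beta}\Big)^{n-1}
\ge\frac\beta{2n}e^{-2/(\eta\beta)}.
\]
Let $\mathcal M=\{|L(\xi)-l|\ge t_0^2/2\}$ and $k\le\eta n$. Exchanging the
coordinates $k$ and $n+1-k$ preserves the law of $\xi$ and maps $\mathcal F_k$ onto
$\mathcal F_{n+1-k}$. On $\mathcal F_k$ it increases $L$ by at least $t_0^2$, by
Lemma \ref{Lmove}(b). Therefore
\[
\PP(\mathcal M\cap\mathcal F_k)+\PP(\mathcal M\cap\mathcal F_{n+1-k})\ge\PP(\mathcal F_k).
\]
Summing over $k\le\eta n$ gives $\PP(\mathcal M)\ge c$. This suffices, since
$\delta_n\le1$.

\pf{Case 3, $H=1/2$ and $2\le n<n_0$} We have
$|\bar\xi_1-\bar\xi_2|\le1-\min_i\xi_i/\max_i\xi_i$. By Lemma \ref{Lmove}(c), at
least one of the $n!$ rearrangements of $\xi$ satisfies
$|L-l|\ge n^{-3}|\bar\xi_1-\bar\xi_2|$. Averaging over all permutations and using
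exchangeability, we get
\[
\E[1\wedge(L(\xi)-l)^2]\ge\frac{\E(\bar\xi_1-\bar\xi_2)^2}{n!\,n^6}
=\frac{2\delta_n}{n!\,n^7}\ge c\delta_n.
\]
This completes the proof. \qed

\subsection{Proofs of the expansions}

\pf{Proof of Theorem \ref{allorders}} Let $\mu$ be the law of $\xi_1$, let $\omega$
be the point mass at $1/n$, and let $\nu=\mu-\omega$. Then
$\mu^{\otimes n}=\sum_I\nu_I$, where $\nu_I$ is the product measure with factor
$\nu$ on $I$ and $\omega$ elsewhere. Also
$\Lambda_r(A)=\sum_{|I|=r}\int f_A\circ L\,d\nu_I$. The expansion is thus exact if
$n<m$, and we assume that $n\ge m$.

Take $f=f_A$ in \eqref{G}. By Lemma \ref{LD}, replacing $f_A\circ L$ by $G$ changes
$\PP(T_N\in A)$ by at most $C_m\delta_n^m$ and does not change $\Lambda_r(A)$ for
$r<m$. By \eqref{QB}, $Q$ is a homogeneous cubic whose partial derivatives of order
$r\le3$ are bounded by $6s_n^{3-r}$. With Lemma \ref{LQ}(a) and Lemma \ref{Lmix},
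this shows that all partial derivatives of $G$ of order at most $2m$ are bounded
by $C_m$.

For a function $\psi$ on $(0,\infty)$ with $\psi,\psi',\psi''$ bounded and
continuous, \eqref{basic} and Taylor's formula give
\[
\int\psi\,d\nu=\E[\psi(\xi_1)-\psi(\bar\xi_1)]
+\E\int_{1/n}^{\bar\xi_1}(\bar\xi_1-t)\psi''(t)\,dt
=\int\psi\,d\lambda_0+\int\psi''\,d\lambda_2.
\]
Here $\lambda_0$ and $\lambda_2$ are signed measures, independent of $\psi$, with
total variation norms at most $8\delta_n/n$ and $\delta_n/(2n)$. Apply this
identity in each of $m$ coordinates. It shows that integrating $G$ against $\nu$ in
these coordinates gives a function bounded by $C_m(9\delta_n/n)^m$.

Finally, group the sets with at least $m$ elements according to the set $I$ of
their $m$ largest elements. The measures in one group add up to the product
measure with factor $\nu$ on $I$, $\mu$ on $\{j<\min I\}$ and $\omega$ elsewhere.
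Their total contribution to $\E G(\xi)$ is thus at most
$\binom nmC_m(9\delta_n/n)^m\le C_m\delta_n^m$ in absolute value. \qed

\pf{Proof of Theorem \ref{constants}} All estimates below are uniform in $A$. The
function $g_A(r)=f_A(\log r)=\PP(\sqrt rZ\in A)$ satisfies
\begin{equation}\label{g}
g_A'(1)=f_A'(0)=\frac12\int_Ah_2\phi,\qquad g_A''(1)=\frac14\int_Ah_4\phi.
\end{equation}
By \eqref{QB}, $T_N^*=\sqrt\kappa\,T_N$, where
\begin{equation}\label{kappa}
\kappa=\frac{2(n+\theta)^3}{b_n(n+1)(2n+1)}
=\frac n{b_n}\Big(1+\frac{3\theta-3/2}n+O(n^{-2})\Big).
\end{equation}

\pf{Renewal sampling case} Since $\E X^2<\infty$, dominated convergence gives
$b_n/n=1-\E(X-b_n)_+=1+o(1/n)$, $n\delta_n\to v$, and
\begin{equation}\label{small}
n\PP(\xi_1>1)+n\E|\bar\xi_1-1/n|^3=o(1/n).
\end{equation}
Let $R_k(y)=\exp L(x^0+y\ek)$. Theorem \ref{allorders} with $m=2$ reads
\[
\PP(T_N\in A)=g_A(1)+\sum_{k=1}^n\E\big[g_A(R_k(\xi_k-1/n))-g_A(1)\big]+O(n^{-2}).
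\]
Put $u=k/n$. At the point $x^0+y\ek$ we have $Q=D+y(u+y)^2$. By \eqref{Dy}, $D$ is
a quadratic polynomial in $y$ whose coefficients differ by $O(1/n)$ from those of
$\frac13+(1-u^2)y+(1-u)y^2$. Hence, uniformly in $k$,
\[
R_k'(0)=6u^2-3+O(1/n),\qquad \tfrac12R_k''(0)=6+9u-36u^2+27u^4+O(1/n).
\]
Passing to Riemann integrals, we find
\[
\frac1n\sum_kR_k'(0)^2\to\frac{21}5,\qquad\frac1n\sum_k\frac12R_k''(0)\to\frac{39}{10}.
\]
By Lemma \ref{LD}, $g_A(R_k(y))=G(x^0+y\ek)$ for $y>-1/n$, with $G$ as in the
preceding proof and $m=2$. Its third derivative in $y$ is therefore bounded by $C$.
We replace $\xi_k$ by $\bar\xi_k$ and expand to second order. By \eqref{basic} and
\eqref{small},
\[
\PP(T_N\in A)=g_A(1)+\frac vn\Big(\frac{39}{10}g_A'(1)+\frac{21}{10}g_A''(1)\Big)+o(1/n).
\]
Now replace $A$ by $\kappa^{-1/2}A$, which replaces $g_A(r)$ by $g_A(\kappa r)$. By
\eqref{kappa}, this adds $(3\theta-\frac32)g_A'(1)/n+o(1/n)$ to the right side.
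Part (a) follows from \eqref{g}.

\pf{Jittered sampling case} Put $X_i=S_i-S_{i-1}$, $b_n=n$ and $\xi_i=X_i/n$. Then
\eqref{mix} and \eqref{kappa} still hold. Since the $U_i$ are bounded, \eqref{QB}
gives
\[
Q(\xi)-Q(x^0)=\frac{U_n}n+\frac1{n^3}\sum_ii(X_i^2-1)+O(n^{-2}),\qquad
D(\xi)-D(x^0)=\frac2{n^3}\sum_iiU_i+O(n^{-2}),
\]
with deterministic bounds on the remainders. Both differences are $O(1/n)$, and
$Q(x^0)=D(x^0)=1/3+O(1/n)$. Therefore $L(\xi)=O(1/n)$ and
\[
L(\xi)=\frac{3U_n}n+\frac3{n^3}\sum_ii(X_i^2-1-4U_i)+O(n^{-2}).
\]
We have $\E X_i^2=1+2c_1$ for $i\ge2$. The summands are $1$-dependent, so the middle
term has variance $O(n^{-3})$. It follows that
\[
\E L(\xi)=\frac{3c_1}n+O(n^{-2}),\qquad\Var L(\xi)\sim\frac{9c_1}{n^2}.
\]
For deterministic $l=O(1/n)$, Taylor's formula and Lemma \ref{Lmix} give
\[
\E f_A(L(\xi)-l)=f_A(0)+f_A'(0)\Big(\frac{3c_1}n-l\Big)+O(n^{-2}).
\]
The choice $l=-\log\kappa$ proves \eqref{edge} with remainder $O(n^{-2})$. The
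choice $l=\log(1+3c_1/n)$ proves the upper bound $O(n^{-2})$ for the corrected
variance. Finally, $|L(\xi)|\le1/4$ for large $n$. Considering $|l|\le1/2$ and
$|l|>1/2$ separately, we get
\[
\E[1\wedge(L(\xi)-l)^2]\ge\min\big(\Var L(\xi),\tfrac1{16}\big)
\qquad\text{for all }l\in\mathbb R.
\]
Lemma \ref{Lmix} then gives a lower bound of order $n^{-2}$, uniformly in
$\sigma$. \qed

\end{document}
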